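\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bS}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\clos}{\operatorname{clos}}

\title[Convergence of the Gripenberg-like algorithm]{An exact convergence criterion for the Gripenberg-like algorithm on tame cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies the Gripenberg-like algorithm of Guglielmi and Maiale for the lower spectral radius $\check\rho$ of a finite family of matrices with an invariant proper cone $K$, run with a fixed positive antinorm. Its convergence was proved for asymptotically rank-one families whose secondary eigenspaces stay uniformly away from $K$. We give a weaker sufficient condition, valid on every proper cone, with no rank-one assumption. When $K$ is tame, that is, definable in an o-minimal structure (for instance, semialgebraic), we give a necessary and sufficient condition: the algorithm converges for every accuracy if and only if no product, of any degree $k$, has an eigenvector in $K$ with eigenvalue smaller than $\check\rho^{\,k}$.

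The criterion follows from a Berger--Wang formula for antinorms, which holds for all finite families on tame cones. Examples show that neither tameness nor finiteness can be dropped from this formula, and that the convergence can be logarithmically slow.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The joint spectral radius (JSR) and the lower spectral radius (LSR) of a finite family of matrices measure the fastest and the slowest exponential growth of its products. The JSR can always be approximated. Norms bound it from above, spectral radii of products bound it from below, and the two bounds meet by the theorem of Berger and Wang \cite{BW}. Gripenberg's algorithm \cite{Gr} is built on this fact. The LSR is harder: no algorithm approximates it for all families of integer matrices \cite{TB}.

If the family has an invariant cone $K$, lower bounds for the LSR are provided by antinorms \cite{GP}. Guglielmi and Zennaro \cite{GZ} proved that these bounds converge to the LSR under two assumptions: every product is asymptotically rank-one, and the closure of the union of the secondary eigenspaces meets $K$ only at the origin. Under the same assumptions, Guglielmi and Maiale \cite{GM} proved the convergence of an analogue of Gripenberg's algorithm. Some hypothesis is unavoidable, since the lifting $X\mapsto BXB^T$ carries the negative result of \cite{TB} to the positive semidefinite cone. In this article we find the exact hypothesis on a large class of cones.

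\subsection{Main results of the article}

Call a cone \emph{tame} if it is definable in an o-minimal structure. Polyhedral, Lorentz, semidefinite, copositive, $p$-norm and exponential cones are all tame. For a finite family $\cF$ with an invariant proper cone $K$ and a fixed positive antinorm, we prove the following.
\begin{enumerate}[label=(\alph*)]
\item On every cone, the algorithm converges under a separation condition that is weaker than the one in \cite{GM} and needs no rank-one assumption (Theorem~\ref{thm:main}(ii)).
\item On a tame cone, the algorithm converges if and only if no product, of any degree $k$, has an eigenvector in $K$ with eigenvalue smaller than $\check\rho(\cF)^k$ (Theorem~\ref{thm:main}(iii)). This is the main result. The condition concerns individual products and requires no uniformity.
\item On a tame cone, the Gelfand limit of the antinorm is always determined by the eigenvectors of products that lie in $K$ (Theorem~\ref{thm:BW}). A special case, on the semidefinite cone, is the Berger--Wang theorem for finite sets of invertible matrices.
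\item On a tame cone, a variant of the algorithm always stops after finitely many steps and encloses this Gelfand limit to the prescribed accuracy (Theorem~\ref{thm:stop}).
\end{enumerate}
We also construct two $3\times3$ matrices and a non-tame cone for which (b) and (c) fail. The same example shows that the closure cannot be omitted from the hypothesis of \cite{GZ,GM} on general cones.

The closest recent work is that of Maiale \cite{Ma} on continuous-time positive systems. It expresses the uniform lower exponent through the finitely many faces of the orthant, observes that this exponent caps the bounds given by positive antinorms, and proves convergence of Gripenberg brackets for irreducible modes. Here a cone may have a continuum of faces, and a trajectory may move along a curved boundary without ever repeating a face.

Our proof starts from the multiplicative ergodic theorem, like Morris's proof of the Berger--Wang formula \cite{Mo}. Approximation of Oseledets subspaces along periodic orbits is known, see Backes \cite{Ba}. It is not sufficient here, because a subspace that touches $K$ can be approximated by subspaces that miss $K$. The new step shows that on a tame cone the approximating subspaces can be chosen to meet $K$.

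\subsection{Outline of the article}

Section~\ref{sec:prelim} recalls the preliminary material and derives the Berger--Wang formula from a closing theorem. Section~\ref{sec:alg} contains the main result and the terminating variant. The closing theorem is proved in Section~\ref{sec:closing}. Section~\ref{sec:ex} presents three examples, and Section~\ref{sec:concl} some final remarks.

\section{Lower spectral radius}\label{sec:prelim}

Let $\cF=\{A_1,\dots,A_m\}$ be a finite family of real $d\times d$ matrices. We write $\Sigma_k$ for the set of products $P=A_{i_1}\cdots A_{i_k}$ of degree $\deg P=k$, and $\Sigma=\bigcup_{k\ge1}\Sigma_k$. Products are regarded as words. A \emph{block} of $P$ is a product $A_{i_j}\cdots A_{i_l}$ of consecutive factors, and a \emph{prefix} is a block with $j=1$. The LSR is
\[
\check\rho=\check\rho(\cF):=\lim_{k\to\infty}\min_{P\in\Sigma_k}\|P\|^{1/k}=\inf_{P\in\Sigma}\rho(P)^{1/\deg P}.
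\]
The Euclidean norm is $|\cdot|$ and its unit sphere is $\bS$. For $r\ge0$, we denote by $\Pi_r(P)$ the spectral projection of $P$ associated with the eigenvalues of modulus less than $r$, and by $W_r(P)\subseteq\R^d$ its range.

\subsection{Invariant cones}

Throughout, $K\subset\R^d$ is a proper cone (closed, convex, salient and solid) with $A_iK\subseteq K$ for all $i$. By the Perron--Frobenius theorem, a matrix that preserves a nonzero closed salient convex cone has an eigenvector in it. For $P\in\Sigma$, the eigenvalue $\rho(P)$ has an eigenvector in $K$, and every eigenvector in the interior of $K$ belongs to $\rho(P)$. We set
\[
\lambda_K(P):=\min\{\lambda:\ Px=\lambda x\text{ for some }x\in K\setminus\{0\}\}\in[0,\rho(P)].
\]
Applying the Perron--Frobenius theorem to the invariant cone $K\cap W_r(P)$ gives
\begin{equation}\label{eq:PF}
K\cap W_r(P)\ne\{0\}\iff\lambda_K(P)<r.
\end{equation}

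\begin{definition}
The \textbf{slow set} of $\cF$ is $\cW(\cF):=\bigcup_{k\ge1}\bigcup_{P\in\Sigma_k}W_{\check\rho^{\,k}}(P)$.
\end{definition}

The family is \emph{asymptotically rank-one} if every product has a simple nonzero eigenvalue that exceeds all the others in modulus. In this case \cite{GZ,GM} consider the secondary set $\cH(\cF)=\bigcup_{P\in\Sigma}H_P$, where $H_P=W_{\rho(P)}(P)$. Since $\check\rho^{\,\deg P}\le\rho(P)$, we have
\begin{equation}\label{eq:incl}
\cW(\cF)\subseteq\cH(\cF).
\end{equation}

\begin{definition}
The cone $K$ is \textbf{tame} if it is definable in an o-minimal structure on the real field.
\end{definition}

Semialgebraic cones are tame, and so are cones defined by means of polynomials and the exponential function \cite{Wi}. The reader may replace ``definable'' by ``semialgebraic'' everywhere. We use the following standard facts \cite{vdD,vdDM}.
\begin{enumerate}[label=(o\arabic*)]
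\item Sets described by first-order formulas in terms of definable sets are definable.
\item A definable set is a finite union of definable $C^2$ cells, and its dimension is the largest dimension of these cells. Each cell is an embedded $C^2$ submanifold, definably diffeomorphic to an open cube or to a point. In particular, a $p$-dimensional definable subset of a $p$-dimensional cell has nonempty relative interior.
\item In a definable family of sets, the parameters whose fibre has a given dimension form a definable set. If all fibres over an interval have dimension $p$, then the total space has dimension $p+1$.
\end{enumerate}

\subsection{Antinorms and Gelfand's limit}

A \emph{positive antinorm} is a continuous, positively homogeneous, superadditive function $a$ on $K$ that is positive on $K\setminus\{0\}$. We fix one. It is comparable to $|\cdot|$ on $K$. For $P\in\Sigma$ put
\[
a(P):=\min_{x\in K\setminus\{0\}}\frac{a(Px)}{a(x)},\qquad \alpha_k:=\min_{P\in\Sigma_k}a(P)^{1/k}.
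\]
From the definition,
\begin{equation}\label{eq:basic}
a(PQ)\ge a(P)a(Q),\qquad a(P^n)\le\lambda_K(P)^n\le\rho(P)^n.
\end{equation}
If $\alpha_1=0$, then some $A_i$ annihilates a nonzero vector of $K$, and all $\alpha_k$ vanish. Otherwise Fekete's lemma applies. In both cases the \emph{Gelfand limit} $\alpha=\alpha(\cF):=\lim_k\alpha_k=\sup_k\alpha_k$ exists. It is the same for all positive antinorms on $K$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:chain}
\alpha\le\inf_{P\in\Sigma}\lambda_K(P)^{1/\deg P}\le\check\rho.
\end{equation}

\subsection{A Berger--Wang formula for antinorms}

The following theorem is our main tool. Its proof occupies Section~\ref{sec:closing}.

\begin{theorem}[Closing theorem]\label{thm:closing}
Let $r>0$, and let $Q_1,Q_2,\dots\in\Sigma$ have degrees $N_l\to\infty$ and satisfy $\limsup_l a(Q_l)^{1/N_l}<r$.
\begin{enumerate}[label=(\arabic*)]
\item There are a vector $x\in K\setminus\{0\}$ and products $P_j$ of degrees $k_j$ such that the distance from $x$ to $W_{r^{k_j}}(P_j)$ tends to zero.
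\item If $K$ is tame, then some block $P$ of some $Q_l$ satisfies $\lambda_K(P)<r^{\deg P}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:BW}
If $\cF$ is a finite family with a tame invariant proper cone $K$, then
\[
\alpha(\cF)=\inf_{P\in\Sigma}\lambda_K(P)^{1/\deg P}.
\]
\end{theorem}

\begin{proof}
Let $r>\alpha$ and choose $Q_l\in\Sigma_l$ with $a(Q_l)^{1/l}=\alpha_l$. By Theorem~\ref{thm:closing}(2), the infimum is less than $r$. The other inequality is in \eqref{eq:chain}.
\end{proof}

\begin{remark}
Let $B_1,\dots,B_m$ be invertible, let $A_i(X)=B_iXB_i^T$ on the positive semidefinite cone, and let $a$ be the trace. If $P$ corresponds to a product $B$, then $a(P)=\|B^{-1}\|_2^{-2}$ and $\lambda_K(P)=\rho(B^{-1})^{-2}$. In this case Theorem~\ref{thm:BW} is the Berger--Wang formula for $\{B_1^{-1},\dots,B_m^{-1}\}$.
\end{remark}

\section{Convergence of the Gripenberg-like algorithm}\label{sec:alg}

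\subsection{Basic methodology}

We recall the algorithm of \cite{GM}. Fix $\delta>0$ and put
\[
q(A_{i_1}\cdots A_{i_k}):=\max_{1\le j\le k}a(A_{i_1}\cdots A_{i_j})^{1/j}.
\]
Start from $S_1=\cF$, $t_1=\alpha_1$ and $s_1=\min_i\rho(A_i)$. For $k\ge2$, with $\min\emptyset=+\infty$, let
\begin{align*}
S_k&:=\{PA_i:\ P\in S_{k-1},\ 1\le i\le m,\ q(PA_i)<s_{k-1}-\delta\},\\
s_k&:=\min\Big\{s_{k-1},\ \min_{P\in S_k}\rho(P)^{1/k}\Big\},\\
t_k&:=\max\Big\{t_{k-1},\ \min\big\{s_k-\delta,\ \min_{P\in S_k}q(P)\big\}\Big\}.
\end{align*}
We say that the algorithm \textbf{converges} if $\lim_k(s_k-t_k)\le\delta$ for every choice of $\delta>0$. In \cite{GM} this limit is written as an equality, but it can be smaller than $\delta$: for $d=1$ we have $s_1=t_1$.

\subsection{Proof of the main result}

\begin{theorem}\label{thm:main}
Let $\cF$ be a finite family with an invariant proper cone $K$, and let $a$ be a positive antinorm on $K$.
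\begin{enumerate}[label=(\roman*)]
\item For every $\delta>0$ and every $k$ we have $t_k\le\alpha\le\check\rho\le s_k$, and
\[
\check\rho-\alpha\le\lim_{k\to\infty}(s_k-t_k)\le\check\rho-\alpha+\delta.
\]
Hence the algorithm converges if and only if $\alpha=\check\rho$.
\item If $K\cap\clos\cW(\cF)=\{0\}$, then the algorithm converges.
\item If $K$ is tame, then the algorithm converges if and only if $K\cap\cW(\cF)=\{0\}$, that is, if and only if
\begin{equation}\label{eq:crit}
\lambda_K(P)\ge\check\rho^{\,\deg P}\qquad\text{for every }P\in\Sigma.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem of \cite{GM} assumes that $\cF$ is asymptotically rank-one and that $K\cap\clos\cH(\cF)=\{0\}$. By \eqref{eq:incl}, this is a special case of (ii).

\begin{proof}
Let $s_\infty=\lim_k s_k$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} below give the inequalities for each $k$, and hence the lower bound for the limit. They also give
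\[
\lim_k(s_k-t_k)\le\max\{\delta,\ s_\infty-\alpha\}\le\check\rho-\alpha+\delta.
\]
This proves (i). Parts (ii) and (iii) follow from (i) and Lemma~\ref{lem:conv}.
\end{proof}

The first two lemmas adapt the splitting arguments of \cite{Gr,GM}.

\begin{lemma}[Upper bound]\label{lem:upper}
We have $\check\rho\le s_k$ for all $k$, and $s_\infty\le\check\rho+\delta$.
\end{lemma}

\begin{proof}
The first claim holds because $s_k=\rho(P)^{1/\deg P}$ for some product $P$. Suppose that $c:=s_\infty-\delta>\check\rho$, and choose $P\in\Sigma_n$ with $\rho(P)<c^n$.

Some cyclic permutation $P'$ of $P$ has $q(P')<c$. Indeed, otherwise the infinite word $PPP\cdots$ can be cut into consecutive blocks $R$ with $a(R)\ge c^{\deg R}$. Two of the cuts are congruent modulo $n$, and between them lies a power $Q^N$ of a cyclic permutation $Q$ of $P$. Then \eqref{eq:basic} gives $c^{nN}\le a(Q^N)\le\rho(P)^N$, which is false.

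Since $c\le s_j-\delta$ for all $j$, no prefix of $P'$ is discarded. Thus $P'\in S_n$ and $s_n\le\rho(P)^{1/n}<c<s_\infty$, a contradiction.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
For every $k$ and every $R\in\Sigma_k$ we have $t_k\le q(R)$. Moreover,
\[
\min\{s_k-\delta,\alpha_k\}\le t_k\le\alpha.
\]
This remains true if $(s_k)$ is replaced by any nonincreasing sequence in the definitions of $S_k$ and $t_k$.
\end{lemma}

\begin{proof}
The first claim is clear for $k=1$. For $k\ge2$, induction applied to a prefix of $R$ gives $t_{k-1}\le q(R)$. If $R\in S_k$, then $\min_{P\in S_k}q(P)\le q(R)$. Otherwise, let $j\ge2$ be the least degree for which the prefix of $R$ is not in $S_j$. Then $q(R)\ge s_{j-1}-\delta\ge s_k-\delta$. In both cases $t_k\le q(R)$.

The lower bound for $t_k$ follows from $q\ge\alpha_k$ on $\Sigma_k$. For the upper bound we may assume $t_k>0$. Then $q(A_i^k)>0$ for all $i$, so $\alpha_1>0$. By the first claim, any $P\in\Sigma_N$ can be cut, from the left, into blocks $R$ with $a(R)\ge t_k^{\deg R}$ and a remainder of degree $e<k$. Hence $a(P)\ge t_k^{N-e}\alpha_1^e$. Letting $N\to\infty$ gives $\alpha\ge t_k$.
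\end{proof}

\begin{lemma}[Convergence]\label{lem:conv}
If $K\cap\clos\cW(\cF)=\{0\}$, then $\alpha=\check\rho$. If $K$ is tame, then the conditions $\alpha=\check\rho$, $K\cap\cW(\cF)=\{0\}$ and \eqref{eq:crit} are equivalent.
\end{lemma}

\begin{proof}
If $\alpha<\check\rho$, apply Theorem~\ref{thm:closing}(1) with $r=\check\rho$ to products attaining $\alpha_l$. This gives a nonzero vector in $K\cap\clos\cW(\cF)$. The second assertion follows from Theorem~\ref{thm:BW}, \eqref{eq:chain} and \eqref{eq:PF}.
\end{proof}

Interior eigenvectors always belong to the spectral radius. We therefore obtain a sufficient condition that does not involve $\check\rho$.

\begin{corollary}
Let $K$ be tame. If no product has an eigenvector on $\partial K$ with eigenvalue smaller than its spectral radius, then the algorithm converges. In particular, on tame cones the theorem of \cite{GM} holds with $\cH(\cF)$ in place of its closure.
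\end{corollary}

\begin{remark}\label{rmk:rate}
Under the hypotheses of \cite{GM}, accuracy $\delta$ is reached in $O(1/\delta)$ steps. Indeed, $H_P=w^\perp$ for a unit vector $w$ in the dual cone with $P^Tw=\rho(P)w$. The separation hypothesis gives $c>0$, independent of $P$, such that $\langle w,x\rangle=\operatorname{dist}(x,H_P)\ge c$ on $K\cap\bS$. Hence $|Px|\ge c\rho(P)$ there, and $a(P)\ge c'\rho(P)$ with a constant $c'\in(0,1]$. It follows that $q\ge(c')^{1/k}s_k$ on $S_k$, so that
\[
s_k-t_k\le\max\{\delta,\ s_1\log(1/c')/k\}.
\]
Section~\ref{subsec:slow} shows that no such bound holds under \eqref{eq:crit} alone.
\end{remark}

\subsection{A variant with finite termination}

In the definitions of $S_k$ and $t_k$, replace $s_k$ by
\[
u_k:=\min\big\{\lambda_K(P)^{1/\deg P}:\ P\text{ is a block of an element of }S_1\cup\dots\cup S_k\big\}.
\]
The recursion is well defined, since $S_k$ depends only on $S_{k-1}$ and $u_{k-1}$.

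\begin{theorem}\label{thm:stop}
Let $\cF$ be a finite family with a tame invariant proper cone, let $a$ be a positive antinorm, and let $\delta>0$. Then the variant reaches $S_k=\emptyset$ for some $k$, and at this step
\[
u_k-\delta\le t_k\le\alpha\le u_k.
\]
If \eqref{eq:crit} holds, then $[t_k,u_k]$ contains $\check\rho$.
\end{theorem}

\begin{proof}
Let $u_\infty=\lim_ku_k$, and suppose that there is $Q_k\in S_k$ for every $k$. Then
\[
0\le\limsup_ka(Q_k)^{1/k}\le u_\infty-\delta.
\]
Theorem~\ref{thm:closing}(2) with $r=u_\infty$ gives a block $P$ of some $Q_k$ with $\lambda_K(P)^{1/\deg P}<u_\infty$. This contradicts the definition of $u_k$.

When $S_k=\emptyset$, the recursion gives $t_k\ge u_k-\delta$. The other claims follow from Lemma~\ref{lem:lower}, \eqref{eq:chain} and Lemma~\ref{lem:conv}.
\end{proof}

Thus, whether or not \eqref{eq:crit} holds, the variant stops with a lower bound that no positive antinorm on $K$ can improve by more than $\delta$.

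\section{Proof of the closing theorem}\label{sec:closing}

Suppose first that some $A_i$ occurring in some $Q_l$ annihilates a nonzero vector of $K$. Then both assertions hold with the product $A_i$. We may therefore discard the unused matrices and assume $\alpha_1>0$. We write $g\cdot x:=gx/|gx|$ whenever $gx\ne0$. Each $A_i$ acts continuously on $K\cap\bS$ in this way.

\subsection{A stationary slow trajectory}

On the compact space $\{1,\dots,m\}^{\mathbb N_0}\times(K\cap\bS)$, consider the continuous map and function
\[
((i_n)_n,x)\longmapsto((i_{n+1})_n,\ A_{i_0}\cdot x),\qquad f((i_n)_n,x):=\log|A_{i_0}x|.
\]
Write $Q_l=A_{i_{N_l-1}}\cdots A_{i_0}$, extend the sequence of indices arbitrarily, and choose $x\in K\cap\bS$ attaining $a(Q_l)$. The sum of $f$ over the first $N_l$ points of this orbit is $\log|Q_lx|=\log a(Q_l)+O(1)$.

A weak limit of the uniform measures on these orbit segments is invariant and satisfies $\int f<\log r$. It vanishes on every cylinder $(i_0,\dots,i_{n-1})$ for which $A_{i_{n-1}}\cdots A_{i_0}$ is not a block of any $Q_l$, because such a cylinder is open and contains at most $n$ points of each segment. Some ergodic component has the same two properties.

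Let $(\Omega,\nu,\sigma)$ be the natural extension of this component. It is invertible and ergodic. Its points are sequences $\omega=(i_n,x_n)_{n\in\mathbb Z}$ with $x_n\in K\cap\bS$ and $x_{n+1}=A_{i_n}\cdot x_n$, and $\sigma$ is the shift. Put $\Phi_n(\omega):=A_{i_{n-1}}\cdots A_{i_0}$. Almost surely, every $\Phi_n(\omega)$ is a block of some $Q_l$, and by Birkhoff's theorem
\begin{equation}\label{eq:birk}
\lim_{n\to\infty}\tfrac1n\log|\Phi_n(\omega)x_0|=\int f<\log r.
\end{equation}

We use the semi-invertible Oseledets theorem \cite[Theorem 4.1]{FLQ}, which applies to bounded, possibly singular, measurable matrix cocycles over an invertible ergodic map. It gives exponents $\chi_j\in[-\infty,\infty)$ and a measurable splitting $\R^d=\bigoplus_jE_j(\omega)$ such that, almost surely, $A_{i_0}E_j(\omega)\subseteq E_j(\sigma\omega)$ and $\frac1n\log|\Phi_n(\omega)y|\to\chi_j$ for all nonzero $y\in E_j(\omega)$.

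Decreasing $r$ slightly only strengthens the conclusions. We may thus assume that $\log r$ is not an exponent, while \eqref{eq:birk} still holds. Let $\pi(\omega)$ be the projection onto the sum of the spaces with $\chi_j<\log r$ along the sum of the others. Almost surely,
\begin{gather}
\pi(\omega)x_0=x_0,\qquad\Phi_n(\omega)\pi(\omega)=\pi(\sigma^n\omega)\Phi_n(\omega),\label{eq:equiv}\\
r^{-n}\|\Phi_n(\omega)\pi(\omega)\|\to0,\qquad r^{-n}\min_{y\in\ker\pi(\omega)\cap\bS}|\Phi_n(\omega)y|\to\infty.\label{eq:gap}
\end{gather}
To justify the last limit, recall from the classical theorem \cite{Ru} that $(\Phi_n^T\Phi_n)^{1/2n}$ converges, and that the eigenspaces of the limit with eigenvalue less than $r$ span the range of $\pi(\omega)$. Unit vectors of the complement $\ker\pi(\omega)$ therefore have components bounded away from zero along the right singular vectors of $\Phi_n$ with singular value at least $r_1^n$, for some $r_1>r$ and all large $n$.

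From now on, $\Omega$ denotes an invariant set of full measure on which all these properties hold.

\subsection{Periodic approximation}

The next lemma is in the spirit of \cite{Ba}. We prove the form that we need.

\begin{lemma}[Approximation]\label{lem:approx}
Let $\Omega'\subseteq\Omega$ have positive measure. There are $\omega\in\Omega'$ and an infinite set $\cN$ of positive integers, with $\sigma^n\omega\in\Omega'$ for $n\in\cN$, that have the following property. Every infinite subset of $\cN$ contains a sequence $n_1<n_2<\cdots$ such that
\[
\Pi_{r^{k_j}}(P_j)\to\pi(\omega),\qquad\text{where }k_j:=n_{j+1}-n_j,\quad P_j:=\Phi_{k_j}(\sigma^{n_j}\omega).
\]
\end{lemma}

\begin{proof}
Apply Poincar\'e's recurrence theorem to the sets $\Omega'\cap\pi^{-1}(O)$, where $O$ runs over a countable base of open sets of matrices. This gives $\omega\in\Omega'$ and an infinite set $\cN$ of return times to $\Omega'$ along which $\pi(\sigma^n\omega)\to\pi:=\pi(\omega)$.

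Put $\pi_j=\pi(\sigma^{n_j}\omega)$ and $B_j=r^{-k_j}P_j$. Once $n_j$ is chosen, \eqref{eq:gap} at the point $\sigma^{n_j}\omega$ allows us to choose $n_{j+1}$ in the given subset so large that $\|B_j\pi_j\|\le1/j$ and $|B_jy|\ge j|y|$ on $\ker\pi_j$. By \eqref{eq:equiv}, $B_j$ maps $\ker\pi_j$ into $\ker\pi_{j+1}$. This map is bijective, since it is injective and the dimensions agree. Let $C_j$ be $I-\pi_{j+1}$ followed by its inverse. Then $C_j\to0$ and $B_jC_j=I-\pi_{j+1}$. Uniformly for $|z|=1$,
\[
(zI-B_j)(\pi_j+C_j)=z\pi_j+zC_j-B_j\pi_j-(I-\pi_{j+1})\longrightarrow z\pi-(I-\pi).
\]
The limit has inverse $z^{-1}\pi-(I-\pi)$. Hence $zI-B_j$ is invertible for large $j$, and $(zI-B_j)^{-1}\to z^{-1}\pi$ uniformly. Integration over the unit circle gives $\Pi_1(B_j)\to\pi$.
\end{proof}

Taking $\Omega'=\Omega$ gives $\Pi_{r^{k_j}}(P_j)x_0\to x_0$, which proves Theorem~\ref{thm:closing}(1).

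\subsection{Local symmetries}

Assume now that $K$ is tame, and let $\eta$ be the distribution of $x_0$. The proof of the next lemma borrows two classical devices. The first is to pass to a set of positive measure and least dimension, as in the theory of random matrix products. The second is the generic constancy of the algebra of local symmetries, as in Gromov's theory of rigid structures \cite{Gro}.

\begin{lemma}[Symmetries]\label{lem:sym}
There are a definable set $M\subseteq K\cap\bS$ with $\eta(M)>0$, with linear span $E$, and a connected Lie subgroup $G\subseteq\mathrm{GL}(E)$, not necessarily closed, with Lie algebra $\fg$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $x\in M$, then $e^X\cdot x\in M$ for all sufficiently small $X\in\fg$;
\item there are finitely many cosets $Gg$ such that, almost surely, whenever $n\ge1$ and $x_0,x_n\in M$, the product $\Phi_n(\omega)$ maps $E$ onto $E$ and its restriction to $E$ lies in one of these cosets.
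\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the set $M$.} Among the definable subsets of $K\cap\bS$ of positive measure, choose $M$ of least dimension $p$ and, subject to this, with span $E$ of least dimension. Every definable subset of $M$ of positive measure then has dimension $p$ and spans $E$. We may replace $M$ by any such subset, so by (o2) we may assume that $M$ is a $C^2$ cell.

\emph{Step 2: the algebra $\fg$.} For $X\in\mathfrak{gl}(E)$, let $\xi_X(y)=Xy-\langle Xy,y\rangle y$. This is the vector field on $E\cap\bS$ with flow $y\mapsto e^{sX}\cdot y$. For $x\in M$, let $\fg_x$ be the set of all $X$ such that $\xi_X$ is tangent to $M$ on some neighborhood of $x$ in $M$. Since $[\xi_X,\xi_Y]=-\xi_{[X,Y]}$, this is a Lie algebra. It depends definably on $x$. By considering a basis of $\fg_x$, we see that $\fg_x\subseteq\fg_y$ for $y$ near $x$.

Partition $M$ into finitely many cells on which $\dim\fg_x$ is constant. One of them has positive measure. It has dimension $p$, so it is open in $M$. On this cell $\fg_x$ is locally constant, hence equal to a fixed algebra $\fg$. Replace $M$ by this cell, and let $G$ be the group generated by $\exp\fg$. Now
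\begin{equation}\label{eq:killing}
\xi_X\text{ is tangent to }M\text{ on a nonempty open subset of }M\ \Longrightarrow\ X\in\fg.
\end{equation}
Conversely, every $\xi_X$ with $X\in\fg$ is tangent to all of $M$. For small $X\in\fg$, its integral curve through a given $x\in M$ stays in $M$ up to time one. This proves (a).

\emph{Step 3: finitely many cosets.} By (o3), the set
\[
\Gamma:=\big\{g\in\mathrm{GL}(E):\ \dim\{x\in M:g\cdot x\in M\}=p\big\}
\]
is definable. We show that each cell of a decomposition of $\Gamma$ lies in a single coset of $G$. Any two points of a cell are joined within it by a definable $C^1$ path $(g_s)_{0\le s\le1}$.

Let $J\subset[0,1]$ be an open interval. By (o3), the set $\{(s,x)\in J\times M:g_s\cdot x\in M\}$ has dimension $p+1$. By (o2), it contains a nonempty open subset $J'\times M'$ of $J\times M$. Put $X_s=\dot g_sg_s^{-1}$. For $(s,x)\in J'\times M'$, the vector
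\[
\xi_{X_s}(g_s\cdot x)=\frac{d}{ds}(g_s\cdot x)
\]
is tangent to $M$. The set $g_s\cdot M'$ is a $p$-dimensional submanifold contained in $M$, so it is open in $M$. By \eqref{eq:killing}, $X_s\in\fg$ for $s\in J'$.

Since $J$ was arbitrary, continuity gives $X_s\in\fg$ for all $s$. The equation $\dot g_s=X_sg_s$ then yields $g_1\in Gg_0$.

\emph{Step 4: return products lie in $\Gamma$.} For a word $P\in\Sigma_n$, let $\Omega_P$ be the event that $x_0\in M$, $x_n\in M$ and $\Phi_n(\omega)=P$. There are countably many words, so we may disregard those with $\nu(\Omega_P)=0$. For any other word, let $N=\{x\in M:P\cdot x\in M\}$. On $\Omega_P$ we have $x_0\in N$ and $x_n\in P\cdot N$. Both $x_0$ and $x_n$ have distribution $\eta$, so $N$ and $P\cdot N$ are definable subsets of $M$ of positive measure. By Step 1 they both span $E$, and $\dim N=p$. Hence $PE=E$ and $P|_E\in\Gamma$. Together with Step 3, this proves (b).
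\end{proof}

\subsection{Rigidity of spectral projections}

We need the following facts about a connected complex linear algebraic group $H$; see \cite[\S\S4, 7, 10, 11]{Bo}.
\begin{enumerate}[label=(g\arabic*)]
\item The group $H$ contains the semisimple part of each of its elements. Every semisimple element lies in a maximal torus, and the maximal tori are conjugate.
\item A maximal torus $T$ lies in a Borel subgroup $B=UT$ with $U$ unipotent, and $H/B$ is compact.
\item The orbits of a unipotent group in a rational representation are closed (Kostant--Rosenlicht).
\item If $H$ is the smallest algebraic group whose Lie algebra $\fh$ contains a given complex Lie algebra $\mathfrak l$, then $[\fh,\fh]=[\mathfrak l,\mathfrak l]$ (Chevalley).
\end{enumerate}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $E$ be a finite-dimensional real vector space, and let $G\subseteq\mathrm{GL}(E)$ be a connected Lie subgroup with Lie algebra $\fg$. Suppose that $g_j\in G$, $r_j>0$ and $\pi_j:=\Pi_{r_j}(g_j)\to\pi$. Then, along a subsequence,
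\[
\pi_j=e^{X_j}\pi e^{-X_j}\qquad\text{with }X_j\in\fg,\quad X_j\to0.
\]
\end{lemma}

\begin{proof}
Let $H$ be the Zariski closure of $G$ in $\mathrm{GL}(E_\C)$, with Lie algebra $\fh$. It is connected, and it is the smallest algebraic group whose Lie algebra contains $\fg_\C$. By (g4), $[\fh,\fh]\subseteq\fg_\C$. Let $H$ act on matrices by conjugation.

Fix a maximal torus $T$ and decompose $E_\C$ into its weight spaces. A matrix has the same spectral projections as its semisimple part. By (g1), each $\pi_j$ is therefore conjugate under $H$ to a sum of projections onto weight spaces. There are finitely many such sums. Passing to a subsequence, we may assume that all $\pi_j$ lie in the orbit $\mathcal O$ of one of them, say $\theta$.

This orbit is closed. Indeed, $T$ fixes $\theta$, so the $B$-orbit of $\theta$ equals its $U$-orbit, which is closed by (g3). By (g2), $H=CB$ with $C$ compact, and the translates of a closed set by a compact set have a closed union. Hence $\pi\in\mathcal O$. In particular, $\pi$ is a sum of projections onto weight spaces of a maximal torus $T'$.

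Like every orbit of an algebraic group, $\mathcal O$ is an embedded complex submanifold, and its tangent space at $\pi$ is $[\fh,\pi]$. Decompose $\fh$ into weight spaces for $T'$. The part of weight zero commutes with $T'$, and hence with $\pi$. The other parts lie in $[\operatorname{Lie}T',\fh]\subseteq\fg_\C$. Thus the tangent space equals $[\fg_\C,\pi]$.

Choose a real subspace $\mathfrak m\subseteq\fg$ that $X\mapsto[X,\pi]$ maps isomorphically onto $[\fg,\pi]$. By the inverse function theorem, $\Psi(X):=e^X\pi e^{-X}$ maps a small ball about the origin of $\mathfrak m_\C$ diffeomorphically onto a neighborhood of $\pi$ in $\mathcal O$. We take this ball invariant under complex conjugation. For large $j$ we then have $\pi_j=\Psi(X_j)$ with $X_j\to0$. Since $\pi$ and $\pi_j$ are real, $\Psi(\overline{X_j})=\Psi(X_j)$. Injectivity gives $X_j\in\mathfrak m$.
\end{proof}

\subsection{End of the proof}

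Take $M$, $E$ and $G$ from Lemma~\ref{lem:sym}. Let $\Omega'$ be the event $\{x_0\in M\}$ with the exceptional null set of Lemma~\ref{lem:sym}(b) removed, and take $\omega$ and $\cN$ from Lemma~\ref{lem:approx}. For infinitely many $n\in\cN$, the restrictions $\Phi_n(\omega)|_E$ lie in the same coset $Gg$. Choose the times $n_j$ among these. Since $P_j\Phi_{n_j}(\omega)=\Phi_{n_{j+1}}(\omega)$, we obtain
\[
P_jE=E,\qquad P_j|_E\in G.
\]
The projections $\Pi_{r^{k_j}}(P_j)$ are polynomials in $P_j$. They preserve $E$, and their restrictions are the corresponding spectral projections of $P_j|_E$. These restrictions converge to $\pi(\omega)|_E$. By Lemma~\ref{lem:rigid}, along a subsequence,
\[
\Pi_{r^{k_j}}(P_j)|_E=e^{X_j}\,\pi(\omega)|_E\,e^{-X_j},\qquad X_j\in\fg,\quad X_j\to0.
\]
As $x_0\in E$ and $\pi(\omega)x_0=x_0$, the unit vector $e^{X_j}\cdot x_0$ belongs to $W_{r^{k_j}}(P_j)$. For large $j$ it also belongs to $M\subseteq K$, by Lemma~\ref{lem:sym}(a). Now \eqref{eq:PF} gives $\lambda_K(P_j)<r^{k_j}$. Since $P_j$ is a block of some $Q_l$, Theorem~\ref{thm:closing}(2) is proved.\qed

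\section{Illustrative examples}\label{sec:ex}

\subsection{A cone that is not tame}

Identify $\R^3$ with $\C\times\R$, let $\zeta=(3+4\mathrm i)/10$, and define
\[
A_\pm(z,t):=(\zeta z,\ t\pm\operatorname{Re}z),\qquad h(z):=\sum_{n\ge0}|\operatorname{Re}(\zeta^nz)|.
\]
Here $|\zeta|=1/2$ and $h$ is a norm on the real plane $\C$. Hence $K=\{(z,t):t\ge h(z)\}$ is a proper cone, and $a(z,t)=t$ is a positive antinorm. The identity $h(z)=|\operatorname{Re}z|+h(\zeta z)$ shows that $K$ is invariant for $\cF=\{A_+,A_-\}$.

Every product of degree $k$ has eigenvalues $1$, $\zeta^k$ and $\bar\zeta^k$. The last two are not real, because $(3+4\mathrm i)^k\equiv3+4\mathrm i\pmod5$. Thus $\cF$ is asymptotically rank-one, $\check\rho=1$, and $\lambda_K(P)=1$ for every $P$. By \eqref{eq:PF}, $K\cap\cH(\cF)=\{0\}$.

On the other hand, one of the two matrices maps $(z,h(z))$ to $(\zeta z,h(\zeta z))$. Iterating this choice gives $\alpha\le1/2$. By Theorem~\ref{thm:main}(i), $s_k-t_k\ge1/2$ for all $k$ and all $\delta$.

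Tameness therefore cannot be dropped from Theorem~\ref{thm:BW} or Theorem~\ref{thm:main}(iii). Dimension three is the least possible for such an example, since planar cones are polyhedral.

\subsection{An infinite compact family}

The Berger--Wang theorem holds for all bounded families, but Theorem~\ref{thm:BW} does not. Let $K$ be the cone of positive semidefinite $2\times2$ matrices, and let $R$ be a rotation of infinite order. Consider the compact family
\[
A_e(X):=\tfrac12RXR^T+(e^TXe)\,I,\qquad e\in\R^2,\ |e|=1.
\]
Since $A_e(I)=\frac32I$, every product $P$ of degree $k$ has spectral radius $(3/2)^k$.

Suppose that $yy^T$ is an eigenvector of $P$. Positive definite matrices remain positive definite, so all the terms $(e^TXe)I$ along its trajectory must vanish. Then $R^ky$ is parallel to $y$, which is impossible. Hence $\lambda_K(P)=(3/2)^k$. However, starting from a matrix of rank one and always choosing $e$ in the kernel of the current matrix gives $\alpha\le1/2$.

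\subsection{Slow convergence}\label{subsec:slow}

For $y=(w,u,v)\in\R^3$, put
\[
B_by:=(w,\,u,\,2v+bw)\quad(b=0,1),\qquad B_2y:=\tfrac12(w,\,u-w,\,0).
\]
Let $K\subset\R^7$ be the semialgebraic cone of pairs $(X,t)$ with $X$ a positive semidefinite $3\times3$ matrix and $t\ge0$. Let $a(X,t)=\operatorname{tr}X+t$ and $c=(0,1,-1)^T$. The cone is invariant for the three maps
\[
A_b(X,t):=(B_bXB_b^T,\ t)\quad(b=0,1),\qquad A_2(X,t):=(B_2XB_2^T,\ t+c^TXc).
\]
All of them fix $(0,1)$, and $\rho(A_2)=1$. Hence $\check\rho=s_k=1$ for all $k$.

We first verify \eqref{eq:crit}. Suppose that $(X,t)\in K$ is an eigenvector of a product $P$ with eigenvalue less than one. The last coordinate never decreases. It must therefore vanish, both initially and along the whole periodic trajectory. Take $y\ne0$ in the range of $X$, so that $\varepsilon yy^T\le X$ for some $\varepsilon>0$. The trajectory of $y$ under the corresponding matrices $B_i$ tends to zero, and it satisfies $u=v$ whenever $B_2$ is applied. Products of $B_0$ and $B_1$ have no eigenvalue of modulus less than one, so $B_2$ occurs in $P$. There are two cases.
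\begin{itemize}
\item If $w\ne0$, then $u/w$ decreases by one at each application of $B_2$, while $v/w\ge0$ after the first application. The condition $u=v$ eventually fails.
\item If $w=0$, then $v=0$ from the first application of $B_2$ onward. The second application forces the initial value of $u$ to vanish, and the first then forces the initial value of $v$ to vanish. Thus $y=0$.
\end{itemize}
Both cases are impossible. By Theorem~\ref{thm:main}(iii), the algorithm converges.

Now fix $L\ge1$. If $0<n<2^L$, applying the matrices $B_b$ given by the $L$ binary digits of $n$ takes $(1,n,0)$ to $(1,n,n)$. Then $B_2$ gives $\frac12(1,n-1,0)$. Repeating this round for $n=2^L-1,\dots,1$ leads to a multiple of $(1,0,0)$, and the lifted trajectory $(yy^T,0)$ keeps $t=0$. Let $Q$ be the resulting product of the maps $A_i$. Its degree is at least $2^L$.

The prefix of $Q$ of degree $j$ consists of the last $j$ steps, so it contains $e\ge j/(L+1)$ factors $A_2$. It maps a point $(yy^T,0)$ of antinorm at least $w^2$ to a point of antinorm $4^{-e}w^2$. Hence $q(Q)\le4^{-1/(L+1)}$. By Lemma~\ref{lem:lower}, for $k\le2^L$,
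\[
s_k-t_k\ge1-4^{-1/(L+1)}\ge\frac1{L+1}.
\]
Consequently $s_k-t_k\ge1/(2+\log_2k)$ for all $k$ and all $\delta$. The algorithm converges, but it needs at least $2^{1/\varepsilon-2}$ steps to bring the gap down to $\varepsilon$. By Remark~\ref{rmk:rate}, such behavior cannot occur under the hypotheses of \cite{GM}.

\section{Conclusive remarks}\label{sec:concl}

For a finite family on a tame cone, the only obstruction to the convergence of the Gripenberg-like algorithm is a single product with a slow eigenvector on the boundary. On general cones there are also aperiodic obstructions, as the first example shows.

Our results concern a fixed positive antinorm, and we have not analyzed the adaptive algorithms of \cite{GM}. When \eqref{eq:crit} fails, the terminating variant computes $\alpha$, which is then strictly smaller than the LSR. We do not give a procedure for deciding \eqref{eq:crit}. It would be interesting to know whether, for semialgebraic cones, the logarithmic rate of Section~\ref{subsec:slow} is the slowest possible.

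\end{document}
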